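# A Sharp Threshold for Linearization and Adjoint Uniqueness in State-Constrained Control of Subquadratic Elliptic Equations in Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Yong proved Pontryagin's principle for state-constrained quasilinear elliptic equations whose flux $a(x,\nabla y)$ grows like $|\nabla y|^{\alpha-1}$ and has a $\sigma$-Hölder constant in $x$ of the same order. For $n\ge3$ and $1<\alpha<2$, we show that their linearization and the uniqueness of their adjoint state persist when this constant has order $|\nabla y|^{\alpha-1+\sigma}$, and can fail at every larger order. In our example the flux is smooth and variational, yet the value of the state at one point has no one-sided directional derivative. Moreover, strongly stable problems with one and the same adjoint equation require different solutions of it. For all $n\ge2$ and $\alpha>1$, a distributional form of the principle holds for fluxes merely measurable in $x$, with adjoint state in $W^{1,q}$ for $q<n/(n+1-\min\{\alpha,2\})$. For $n\ge3$ and $\alpha<2$, this bound cannot be raised.

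**Keywords.** quasilinear elliptic equations, state constraints, Pontryagin's principle, adjoint state, counterexample.

**AMS subject classifications.** 49K20, 35J62, 35J70

## §1. Introduction.

The purpose of this paper is to determine how far the results of Casas and Yong [7] extend when their Hölder condition on the flux is weakened. They use that condition to make the state continuously differentiable, through Lieberman's theorem [13]. The linearized equation then has continuous solutions. Consequently the state can be expanded in the uniform norm, and the multipliers of the cost and of the constraint determine the adjoint state.

One might expect the condition to be only technical. Semilinear problems with discontinuous leading coefficients can be treated [1]: although the adjoint equation may have several distributional solutions [15], Stampacchia's transposition method [16] selects the right one. For quasilinear equations without state constraints, differentiability in weighted Sobolev spaces was studied in [6]. Boundary controls were considered in [4]. Loss of differentiability was studied in [5,8], where the nonlinearity itself is not differentiable.

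We construct a $C^\infty$ flux, for $n\ge3$ and $1<\alpha<2$, for which a point value of the state has no directional derivative (Theorem 4.1). For this flux, no rule that selects one solution of the adjoint equation is compatible with Pontryagin's principle (Theorem 5.1). The flux satisfies $|a_x|\le C(1+|\nabla y|)^{\alpha+\varepsilon}$ with $\varepsilon>0$ arbitrary, while for $\varepsilon=0$ the results of [7] hold. The latter is the natural growth condition of Ladyzhenskaya and Ural'tseva [12], and Proposition 2.2 is a Hölder version of their gradient bound. We also prove the form of the principle that survives without regularity in $x$ (Theorem 6.1). We do not decide whether such examples exist for $n=2$ or $\alpha>2$.

Several ingredients have precedents. Discontinuous solutions of linear degenerate equations were constructed in [11,17], and we borrow the idea of highly conducting regions that meet at a point. Here, however, the weight cannot be prescribed freely: it must be generated by the gradient of a solution of the nonlinear equation. That solution is modelled on the examples of Meyers [14] and Serrin [15]. In §6 we use the test functions of Boccardo and Gallouët [3] and, in the spirit of [9], control the weight through the state equation.

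The problem and the threshold are described in §2, and the equation is constructed in §3. Its variations are studied in §4 and its adjoint states in §5. The maximum principle for measurable fluxes is proved in §6.

## §2. Formulation of the Problem.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain of class $C^{1,\gamma_0}$, $\gamma_0>0$. Let $U$ be a bounded measurable subset of a Euclidean space, and let $\mathcal U$ be the set of measurable maps $\Omega\to U$. The state $y_u$ solves

$$-\operatorname{div}a(x,\nabla y)=f(x,y,u)\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0.\tag{2.1}$$

We write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$ and assume the following.

**(A1)** The flux $a$ is measurable in $x$ and $C^1$ in $\zeta$. For some $\alpha>1$ and $\lambda,\Lambda>0$,
$$|a(x,0)|\le\Lambda,\qquad a_\zeta\xi\cdot\xi\ge\lambda\langle\zeta\rangle^{\alpha-2}|\xi|^2,\qquad |a_\zeta|\le\Lambda\langle\zeta\rangle^{\alpha-2}.$$

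**(A2)** The functions $f,f_y$ are measurable in $x$, continuous in $(y,u)$, and bounded when $y$ is bounded. Also $f_y\le0$.

**(A3)** The functions $f^0,f^0_y$ are measurable in $x$ and continuous in $(y,u)$. For bounded $y$ they are dominated by an integrable function of $x$.

**(A4)** The functions $g,g_y$ are continuous on $\bar\Omega\times\mathbb R$, and $g(x,0)=0$.

For $0<\sigma\le1$ and $m\ge0$ we also consider the condition

$$a_\zeta\in C(\bar\Omega\times\mathbb R^n),\qquad |a(x,\zeta)-a(\hat x,\zeta)|\le C\langle\zeta\rangle^{\alpha-1+m}|x-\hat x|^\sigma.\tag{2.2}$$

The setting of [7] is $m=0$. (We bound the whole matrix $a_\zeta$, as in [13], and not only its quadratic form.) Fix $\delta>0$.

**Problem (P$_\delta$).** Minimize $J(u)=\int_\Omega f^0(x,y_u,u)\,dx$ over those $u\in\mathcal U$ for which $g(x,y_u(x))\le\delta$ on $\bar\Omega$.

The problem is *strongly stable* if $\inf(P_\delta)-\inf(P_{\delta'})\le C(\delta'-\delta)$ for all $\delta'\ge\delta$ near $\delta$. Put $H(x,y,u,\psi^0,\psi)=\psi^0f^0(x,y,u)+\psi f(x,y,u)$.

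**Definition 2.1.** Let $(\bar y,\bar u)$ be optimal and $A=a_\zeta(x,\nabla\bar y)$. A *Pontryagin triple* consists of a number $\psi^0\le0$, a finite measure $\mu\le0$ supported in $\{g(x,\bar y)=\delta\}$, and $\psi\in W^{1,1}_0(\Omega)$ with $A^T\nabla\psi\in L^1$. We require that $(\psi^0,\mu)\ne0$, that

$$-\operatorname{div}(A^T\nabla\psi)=f_y(x,\bar y,\bar u)\psi+\psi^0f^0_y(x,\bar y,\bar u)+g_y(x,\bar y)\mu\tag{2.3}$$

in distributions, and that $\bar u(x)$ maximizes $H(x,\bar y(x),\cdot,\psi^0,\psi(x))$ over $U$ for a.e. $x$.

We recall some standard facts; see [12, Chapter 4]. Assumption (A1) gives

$$(a(x,\zeta)-a(x,\zeta'))\cdot(\zeta-\zeta')\ge c(1+|\zeta|+|\zeta'|)^{\alpha-2}|\zeta-\zeta'|^2,\tag{2.4}$$

and hence the weak comparison principle. Under (A1)–(A2) the states exist, are unique, and are bounded in $W_0^{1,\alpha}(\Omega)\cap C^\beta(\bar\Omega)$. The bound and $\beta>0$ depend on $a$ only through the constants in (A1). If $\operatorname{div}a(x,\nabla y)=0$ in a ball $B_{2R}$ with $R\le1$, then

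$$|y(x)-y(\hat x)|\le C\big(R+\operatorname{osc}_{B_{2R}}y\big)\big(|x-\hat x|/R\big)^\beta,\qquad x,\hat x\in B_R.\tag{2.5}$$

When (2.2) holds with $m=0$, Theorem 3.1 of [7] states the following. Given $u,v\in\mathcal U$ and $0<t<1$, one can replace $u$ by $v$ on a set of measure $t|\Omega|$ so that the resulting control $u_t$ satisfies

$$\begin{aligned}y_{u_t}&=y_u+tz+o(t)\quad\text{in }C(\bar\Omega),\\ J(u_t)&=J(u)+t\int_\Omega\big[f_y^0z+f^0(x,y_u,v)-f^0(x,y_u,u)\big]+o(t).\end{aligned}\tag{2.6}$$

Here the derivatives are evaluated along $(y_u,u)$, and $z\in H^1_0(\Omega)\cap C(\bar\Omega)$ solves

$$-\operatorname{div}(a_\zeta\nabla z)=f_yz+f(x,y_u,v)-f(x,y_u,u).\tag{2.7}$$

It is also shown there that a Pontryagin triple exists, with $\psi^0=-1$ under strong stability, and that $\psi$ is the unique solution of (2.3) in $W_0^{1,q}$, $1<q<n/(n-1)$.

**Proposition 2.2.** *Let (A1)–(A4) hold, and let (2.2) hold with $m\le\sigma$. Then all these conclusions remain valid.*

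*Proof.* Choose a smooth convex radial function $F$ that vanishes on $B_1$ and has Hessian comparable to $|\zeta|^{\alpha-2}I$ outside $B_2$. Let $\chi_0$ be a cutoff equal to $1$ on $B_2$ and supported in $B_3$. For $M\ge1$ set
$$a^M(x,\zeta)=\chi_0(\zeta/M)a(x,\zeta)+KM^{\alpha-1}\nabla F(\zeta/M).$$
For large $K$, this flux satisfies (A1) and (2.2) with $m=\sigma$, uniformly in $M$. It equals $a$ for $|\zeta|\le M$ and is independent of $x$ for $|\zeta|\ge3M$. Thus it satisfies (2.2) with $m=0$ and constant $CM^\sigma$, and its states are in $C^1(\bar\Omega)$.

Let $y$ be such a state, and suppose that $N=\max|\nabla y|=|\nabla y(x_0)|\ge1$. The function $\hat y(X)=y(x_0+X/N)-y(x_0)$ has $|\nabla\hat y|\le1$ and is constant on the dilated boundary. It solves an equation with bounded right side and flux
$$N^{1-\alpha}(a^M)^N(x_0+X/N,N\zeta).$$
This flux has ellipticity $(N^{-2}+|\zeta|^2)^{(\alpha-2)/2}$ and satisfies (2.2) with $m=0$, uniformly in $M$ and $N$.

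Under these conditions, the local interior and boundary estimates ([13]; see [2, Theorems 1.1 and 1.2]) bound $\hat y$ uniformly in some $C^{1,\beta_1}$ on the part of the dilated domain in $B_1$. There we also have $|\hat y|\le CN^{-\beta}$. Interpolation gives $1=|\nabla\hat y(0)|\le CN^{-\beta\beta_1/(1+\beta_1)}$, so $N$ is bounded independently of $M$ and $u$. For large $M$, the fluxes $a$ and $a^M$ therefore have the same states and the same linearizations. Apply [7] to $a^M$. $\square$

## §3. Construction of the State Equation.

In §§3–5 we fix $n\ge3$, $1<\alpha<2$ and $\varepsilon>0$, and take $\Omega=B_1$. Put $k=(n+2)/(2-\alpha)$, and choose $\gamma\in(0,1/4)$ with

$$\frac{1+\gamma}{1-2\gamma}\le1+\varepsilon,\qquad\frac n{n+1-\alpha-2\gamma}\le\frac n{n+1-\alpha}+\varepsilon.\tag{3.1}$$

For $x=(x',x_n)$ and a small $\nu>0$, write
$$r=|x|,\qquad\rho=|x'|,\qquad s=\rho/r,\qquad\tau=\frac1\nu+\log\frac1r,\qquad D=r\partial_r.$$
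Take smooth $4$-periodic functions $\vartheta_\pm\ge0$ with $\vartheta_++\vartheta_-=1$, such that $\vartheta_+=0$ on $[0,1]$ and $\vartheta_-=0$ on $[2,3]$. In the half-space $\pm x_n>0$ set
$$\eta=\eta_\pm=\tfrac14\exp\big(-\nu\tau\,\vartheta_\pm(\log\tau)\big),\qquad\kappa=\eta^2/\tau.$$
Let $\Pi$ be smooth and nondecreasing, with $\Pi(t)=t$ for $t\le2$ and $\Pi(t)=3$ for $t\ge4$. Define

$$p=\Pi\Big(\frac{s^2+\kappa^2}{\eta^2}\Big),\qquad P=r^{\gamma-1}p^k,\qquad w=P^{\alpha-2}=r^{(1-\gamma)(2-\alpha)}p^{-(n+2)}.\tag{3.2}$$

Since $p=3$ for $s\ge2\eta$, these functions are smooth on $\bar\Omega\setminus\{0\}$.

The function $P$ will be the size of the state gradient, and $w$ the coefficient of the linearized equation. Relative to its surroundings, $w$ is large in the two channels
$$\Gamma_\pm=\{x\in\Omega:\ \pm x_n>0,\ s<\eta\}.$$
These channels take turns being thin as $r\to0$.

The quantities $D\log\eta$, $D^2\log\eta$, $D\log\tau$ and $D\log p$ are $O(\nu)$. We fix $\nu$ so small that $4k\nu\le\gamma$, $4(n+2)\nu\le1/36$, and

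$$|D\log P+1-\gamma|\le\frac\gamma2,\qquad D\big(r^\gamma\eta^{2k+1}\tau^{-2k}\big)>0,\qquad|D^2\eta^{-4}|+n|D\eta^{-4}|\le4\eta^{-4}.\tag{3.3}$$

From now on constants may depend on $\nu$. Let $\ell=r(s^2+\kappa^2)^{1/2}$, so that $\rho\le\ell\le2r$. We have $\eta,\tau^{-1}\ge cr^\nu$ and $(\eta/\tau)^2\le p\le3$. Also $|\nabla s^2|\le Cs/r$ and $|\nabla^2s^2|\le C/r^2$. It follows that

$$cr^{2\gamma-1}\le P\le3^kr^{\gamma-1},\qquad\ell\ge cr^{1+\gamma},\qquad|\nabla^iP|\le CP\ell^{-i}\quad(i=1,2).\tag{3.4}$$

Finally, let $\chi\in C_c^\infty(B_{3/4})$ be nonnegative and equal to $1$ near $\bar B_{1/2}$. Put
$$\bar y=\chi\,(3^k+x_1P).$$
This function is continuous and nonnegative, and it belongs to $W_0^{1,\alpha}(\Omega)$. The main result of this section makes it a state.

**Theorem 3.1.** *There is a flux $a\in C^\infty(\bar\Omega\times\mathbb R^n)$ satisfying (A1), with $a(x,\cdot)$ the gradient of a convex function, such that*

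$$|a_x(x,\zeta)|\le C\langle\zeta\rangle^{\alpha+\varepsilon},\tag{3.5}$$

*and, for some $c_1>0$,*

$$a(x,\nabla\bar y+\xi)=a(x,\nabla\bar y)+w\xi\qquad\text{if }x\ne0,\ |\xi|\le c_1P.\tag{3.6}$$

*Moreover, $f_*=-\operatorname{div}a(x,\nabla\bar y)$ belongs to $C_c^\infty(\Omega)$ and vanishes in $B_{1/4}$.*

Since $|a|\le C\langle\zeta\rangle^{\alpha-1}$, inequality (3.5) gives (2.2) with $m=\sigma(1+\varepsilon)$ for every $\sigma$. Thus every $m>\sigma$ is covered. We first find a divergence-free field aligned with $\nabla\bar y$.

**Lemma 3.2.** *Let $Q=P^{\alpha-1}$, identify $x'$ with $(x',0)$, and set*
$$V=Qe_1+\frac{(x'\cdot\nabla Q)e_1-x'\,\partial_1Q}{n-2}.$$
*Then $\operatorname{div}V=0$ in distributions in $\Omega$. In $B_{1/2}\setminus\{0\}$,*
$$|\nabla\bar y|\ge\tfrac\gamma2P,\quad V\cdot\nabla\bar y\ge\tfrac\gamma2P^\alpha,\quad|\nabla\bar y|+\ell|\nabla^2\bar y|\le CP,\quad|V|+\ell|\nabla V|\le CP^{\alpha-1}.$$

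*Proof.* The upper bounds follow from (3.4) and $\rho\le\ell$. Since $\operatorname{div}x'=n-1$, differentiation gives $\operatorname{div}V=0$ away from the origin. The origin contributes nothing because $r^{n-1}|V|\to0$.

Let $b=x'\cdot\nabla\log P$. As $P$ is nondecreasing in $s$, (3.3) gives
$$b=s^2D\log P+s(1-s^2)\partial_s\log P\ge-1+\gamma/2.$$
Off the axis, split $e_1=e^\parallel+e^\perp$ into its components parallel and orthogonal to $x'$. Then
$$\nabla_{x'}\bar y=P\big((1+b)e^\parallel+e^\perp\big),\qquad V=Q\Big(e^\parallel+\Big(1+\frac{\alpha-1}{n-2}\,b\Big)e^\perp\Big).$$
Since $0<(\alpha-1)/(n-2)<1$, both lower bounds follow. They extend to the axis by continuity. $\square$

*Proof of Theorem 3.1.* Choose $C_1$ such that $\langle\nabla\bar y+\xi\rangle/P\in[1/C_1,C_1]$ whenever $x\ne0$ and $|\xi|\le\gamma P/4$. Take a smooth $\Theta>0$ on $(0,\infty)$ with $\alpha-2\le t\Theta'/\Theta\le0$, equal to $1$ on this interval and to constant multiples of $t^{\alpha-2}$ near $0$ and $\infty$. Set
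$$a_0(x,\zeta)=w\,\Theta(\langle\zeta\rangle/P)\,\zeta.$$
The Jacobian of $a_0$ in $\zeta$ is symmetric, with eigenvalues between $(\alpha-1)w\Theta$ and $w\Theta$. Moreover $w\Theta$ is comparable to $\langle\zeta\rangle^{\alpha-2}$.

In $B_{1/2}$ let $Z=KV-w\nabla\bar y$, where $K$ is so large that $Z\cdot\nabla\bar y\ge4P^\alpha$. For an even smooth probability density $\varrho$ supported in $[-1,1]$, put
$$\mathcal M(X,T)=\int(X-tT)^+\varrho(t)\,dt,\qquad T>0.$$
This function is smooth, convex and nondecreasing in $T$. It equals $0$ for $X\le-T$ and $X$ for $X\ge T$. Its first derivatives are bounded and its second derivatives are $O(1/T)$. Hence
$$\Psi(x,\zeta)=\mathcal M\big(Z\cdot\zeta-2P^\alpha,\ c_2P^{\alpha-1}(P^2+|\zeta|^2)^{1/2}\big)$$
is convex in $\zeta$, and
$$|\Psi_{\zeta\zeta}|\le\frac{CP^{\alpha-1}}{P+|\zeta|}\le C\langle\zeta\rangle^{\alpha-2},\qquad|\Psi_\zeta|+\ell|\Psi_{\zeta x}|\le CP^{\alpha-1}.$$
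For small $c_2$ and $c_1\le\gamma/4$, we have $\Psi=0$ when $|\zeta|\le c_1P$, and $\Psi_\zeta=Z$ when $|\zeta-\nabla\bar y|\le c_1P$.

Define $a=a_0+\chi(2x)\Psi_\zeta$. Then (A1) and (3.6) hold. The field $a(x,\nabla\bar y)=w\nabla\bar y+\chi(2x)Z$ equals $KV$ in $B_{1/4}$, which proves the assertion about $f_*$.

Where $\langle\zeta\rangle\le cP$, with $c$ small, $a$ is a fixed multiple of $\langle\zeta\rangle^{\alpha-2}\zeta$. Since $P\to\infty$ as $x\to0$, the flux extends smoothly to $x=0$. Where $\langle\zeta\rangle\ge cP$, we have $|a_x|\le C\langle\zeta\rangle^{\alpha-1}/\ell$. By (3.1) and (3.4), $1/\ell\le CP^{1+\varepsilon}$. This proves (3.5). $\square$

## §4. Variation along the Constructed Pair.

Let $\omega=B_{3/4}\setminus\bar B_{1/2}$ and $U=[-1,1]$. With the flux of Theorem 3.1, consider

$$-\operatorname{div}a(x,\nabla y)=f_*+\mathbf 1_\omega u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0.\tag{4.1}$$

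The state of $\bar u=0$ is $\bar y$. Write $S(u)=y_u-\bar y$ and $\|u\|=\|u\|_{L^1(\omega)}$.

**Theorem 4.1.** *There is $h\in C_c^\infty(\omega)$ such that the linearized equation $-\operatorname{div}(w\nabla z)=h$, $z|_{\partial\Omega}=0$, has no solution continuous on $\bar\Omega$, and*

$$\liminf_{t\downarrow0}\frac{y_{th}(0)-\bar y(0)}t\le-\frac12,\qquad\limsup_{t\downarrow0}\frac{y_{th}(0)-\bar y(0)}t\ge\frac12.\tag{4.2}$$

In particular, (2.6)–(2.7) fail when $u=0$ and $v$ is a small nonzero multiple of $h$, however the perturbation sets are chosen.

We shall use two consequences of the comparison principle.

**(C1)** On each ball $\bar B_R$ with $R\le1/4$, $S(u)$ attains its extrema on the boundary.

**(C2)** Let $\mathcal O\subset\Omega$ be open with $0\notin\bar{\mathcal O}$, and let $z\in C^1(\bar{\mathcal O})$ satisfy $|\nabla z|\le c_1P$. If $-\operatorname{div}(w\nabla z)\ge\mathbf 1_\omega u$ in $\mathcal O$ and $z\ge S(u)$ on $\partial\mathcal O$, then $z\ge S(u)$ in $\mathcal O$. The same holds for subsolutions.

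For (C1), compare $y_u$ with $\bar y$ plus a constant. For (C2), compare it with $\bar y+z$ and use (3.6).

Denoting derivatives on the unit sphere by the subscript $\mathbb S$, put
$$\mathcal Lz=\frac{r^2}w\operatorname{div}(w\nabla z)=D^2z+NDz+\Delta_{\mathbb S}z+\nabla_{\mathbb S}\log w\cdot\nabla_{\mathbb S}z.$$
Here $N=n-2+D\log w$ lies in $[1,n]$ by (3.3).

**Lemma 4.2.** *We have $\mathcal Lr^{-1}\le0$ and $\mathcal Lr\ge2r$. In $\Gamma_\pm$, the function*
$$E_0=(s/\eta)^4+4(n+2)(\nu-\tau^{-1})$$
*satisfies*
$$\mathcal LE_0\le0,\qquad0\le E_0-(s/\eta)^4\le\tfrac1{36},\qquad|\nabla E_0|\le\frac C{r\eta}.$$

*Proof.* Only $\mathcal LE_0\le0$ needs a computation. We have $\Delta_{\mathbb S}s^2=2(n-1)-2ns^2$ and $|\nabla_{\mathbb S}s^2|^2=4s^2(1-s^2)$, so $\Delta_{\mathbb S}s^4\le4(n+1)s^2$. In $\Gamma_\pm$ we have $p=(s^2+\kappa^2)/\eta^2$ and $s\le1/4$. Thus
$$\nabla_{\mathbb S}\log w\cdot\nabla_{\mathbb S}s^4=-\frac{8(n+2)s^4(1-s^2)}{s^2+\kappa^2}\le-4(n+2)(s^2-\kappa^2).$$
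By (3.3), the radial part of $\mathcal L(s/\eta)^4$ is at most $4s^2\eta^{-4}$. Adding the three terms gives
$$\mathcal L(s/\eta)^4\le4(n+2)\kappa^2\eta^{-4}=4(n+2)\tau^{-2}.$$
Finally, $\mathcal L\tau^{-1}=2\tau^{-3}+N\tau^{-2}\ge\tau^{-2}$. $\square$

Let $G(x,\xi)$ be the increasing limit, as $d\downarrow0$, of the Dirichlet Green functions of $-\operatorname{div}(w\nabla\,\cdot)$ in $\Omega\setminus\bar B_d$. Since $-\operatorname{div}(w\nabla(1-r))\ge2w/r\ge c$, we have $\int_\Omega G(x,\xi)\,d\xi\le C$. Interior estimates in $\{1/4<r<1\}$ then give

$$\|G(x,\cdot)\|_{C^1(\bar\omega)}\le C,\qquad0<|x|\le1/4.\tag{4.3}$$

For bounded $u$, set $z_u(x)=\int_\omega G(x,\xi)u(\xi)\,d\xi$. This is a bounded solution of $-\operatorname{div}(w\nabla z)=\mathbf 1_\omega u$ in $\Omega\setminus\{0\}$ that vanishes on $\partial\Omega$. It is the only one, by comparison with small multiples of $1/r$.

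**Lemma 4.3.** *As $\|u\|\to0$ with $u\in\mathcal U$, we have $S(u)-z_u=o(\|u\|)$ uniformly on compact subsets of $\bar B_{1/4}\setminus\{0\}$.*

*Proof.* Let $M=\max_{\bar B_{1/4}}|S(u)|$. By (2.4) and the uniform Hölder bound, $M\to0$. By (4.3), $|z_u|\le C\|u\|$ in $\bar B_{1/4}\setminus\{0\}$.

Fix $d\le1/8$. Outside $B_d$ the functions $z_u$ are bounded in every $W^{2,q}$, $q<\infty$. They tend to zero in $L^1$ by the symmetry of $G$, and hence in $C^1$. For small $\|u\|$ we can therefore apply (C2) to $z_u\pm(M+C\|u\|)d/r$. This gives
$$|S(u)-z_u|\le(M+C\|u\|)\,d/r\qquad\text{for }r\ge d.$$
Taking $d=1/8$ and $r=1/4$, and using (C1), we find $M\le3C\|u\|$. Since $d$ is arbitrary, the lemma follows. $\square$

*Proof of Theorem 4.1.* Choose smooth data on $\partial\Omega$, with values in $[-1,1]$, equal to $\pm1$ on $\partial\Omega\cap\bar\Gamma_\pm$. Solve $\mathcal Lz=0$ on annuli with these outer values and zero inner values, and let the inner radius tend to zero. We obtain a solution $z^\circ$ in $\Omega\setminus\{0\}$ with $|z^\circ|\le1$. Comparison with $2E_0+2d/r$, followed by $d\to0$, gives

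$$1\mp z^\circ\le2E_0\qquad\text{in }\Gamma_\pm.\tag{4.4}$$

Let $h=-\operatorname{div}(w\nabla(\chi z^\circ))$ in $\omega$, extended by zero. Then $h\in C_c^\infty(\omega)$ and $z_h=\chi z^\circ$. By (4.4), $\pm z_h\ge17/18$ on the two half-axes near the origin. So the only bounded solution has no continuous extension to the origin.

We turn to (4.2). Define $r_j$ by $\log\tau(r_j)=4j+\frac12$, and put
$$\tau_j=\tau(r_j),\qquad t_j=r_j^\gamma\tau_j^{-2k-1},\qquad v_j=1-S(t_jh)/t_j.$$
We shall prove that $v_j(0)\le1/2$ for large $j$. By Lemma 4.3, (C1) and (4.4),
$$|v_j|\le3\ \text{ in }B_{1/4},\qquad v_j\le2E_0+\tfrac1{12}\ \text{ on }\Gamma_+\cap\partial B_{1/4}.$$
Let $L>1$ be a constant, to be fixed in Step 2, and let $d_j=r_j/(36L)$. For large $j$ we have $\eta_+=1/4$ and $\eta_-\le r^\nu$ throughout $d_j\le r\le Lr_j$.

*Step 1. The upper channel carries its value down to the scale $r_j$.* In $\Gamma_+\cap\{d_j<r<1/4\}$, the function $E_1=\frac1{12}+3E_0+3d_j/r$ satisfies $\mathcal LE_1\le0$. It dominates $v_j$ on the boundary. By the monotonicity in (3.3),
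$$\frac{t_j|\nabla E_1|}P\le\frac{Ct_j}{r^\gamma\eta^{2k+1}\tau^{-2k}}\le\frac C{\tau_j}\to0.$$
Thus (C2) applies to $t_j(1-E_1)$ and gives $v_j\le E_1$. Let $\theta$ be the angle between $x$ and $e_n$, and define $\theta_0\in(0,\pi/2)$ by $(4\sin\theta_0)^4=1/36$. We obtain

$$v_j\le\tfrac13\qquad\text{for }\theta\le\theta_0,\quad r_j/L\le r\le Lr_j.\tag{4.5}$$

*Step 2. A barrier that ignores the lower channel.* Let $w_0$ be obtained from $w$ by replacing $p$ with $3$ in the lower half-space, and let $\mathcal L_0$ be the corresponding operator. Then $\partial_\theta w_0\le0$, and the coefficient $N$ still lies in $[1,n]$.

Put $M=1+(n-2)\cot\theta_0$ and $b(\theta)=2-e^{-M\theta}$. For $\theta_0<\theta<\pi$,
$$\mathcal L_0(r^lb)\le r^l\big(2l(l+n)-Me^{-M\pi}\big)\le0$$
if $l>0$ is small. Fix such an $l$, and then fix $L$ with $6L^{-l}+3/L\le1/12$. Set
$$\mathcal O_j=\{r_j/L<r<Lr_j,\ \theta>\theta_0\},\qquad E_2=\frac13+3\Big(\frac r{Lr_j}\Big)^lb(\theta)+\frac{3r_j}{Lr}.$$
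The function $E_2$ is Lipschitz, with $|\nabla E_2|\le C/r_j$. Since the axis has codimension at least two, $\operatorname{div}(w_0\nabla E_2)\le0$ holds weakly in all of $\mathcal O_j$. By (4.5) and $|v_j|\le3$, we have $v_j\le E_2$ on $\partial\mathcal O_j$. Also $E_2\le5/12$ where $r=r_j$.

*Step 3. The lower channel is negligible for the nonlinear equation.* Put
$$y^*=\bar y+t_j(1-E_2),\qquad\varphi=(y^*-y_{t_jh})^+=t_j(v_j-E_2)^+\in W^{1,\alpha}_0(\mathcal O_j).$$
Let $P_j=r_j^{\gamma-1}$ and $T_j=\mathcal O_j\cap\{x_n<0,\ s<2\eta\}$. Then $|T_j|\le Cr_j^{n+2\nu}$, and $|\nabla\bar y|+|\nabla y^*|\le CP_j$ in $\mathcal O_j$. Consider the field
$$a(x,\nabla y^*)-a(x,\nabla\bar y)+t_jw_0\nabla E_2.$$
In $\mathcal O_j\setminus T_j$ it vanishes by (3.6), since there $w=w_0$ and $P\ge cP_j$. In $T_j$ it is $O(P_j^{\alpha-1})$, by the growth of $a$ and the definition of $w_0$.

Both $\bar y$ and $y_{t_jh}$ solve the homogeneous equation in $\mathcal O_j$. Testing with $\varphi$ and using Step 2, we get
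$$\int_{\mathcal O_j}\big(a(x,\nabla y^*)-a(x,\nabla y_{t_jh})\big)\cdot\nabla\varphi\le CP_j^{\alpha-1}\int_{T_j}|\nabla\varphi|.$$
Write $X=|\nabla\varphi|/P_j$. By (2.4), $\int\min\{X^2,X^\alpha\}\le C\int_{T_j}X$, and Young's inequality gives $\int\min\{X^2,X^\alpha\}\le C|T_j|$. Splitting at $X=1$, we deduce $\int X\le Cr_j^{n+\nu}$. By Poincaré's inequality,
$$\int\varphi\le Cr_j^{n+\gamma+\nu}.$$

The oscillation of $y_{t_jh}$ on $B_{2Lr_j}$ is $O(r_j^\gamma)$. So by (2.5), the functions $r_j^{-\gamma}\varphi(r_j\,\cdot)$, extended by zero, are bounded in $C^\beta$. Their integrals are $O(r_j^\nu)$, and therefore
$$\max\varphi\le Cr_j^{\gamma+\nu\beta/(n+\beta)}=o(t_j).$$
Together with (4.5), this gives $v_j\le1/2$ on $\partial B_{r_j}$ for large $j$. By (C1), $v_j(0)\le1/2$, which is the second inequality in (4.2).

For the first inequality, take $\log\tau(r_j)=4j+\frac52$ and $v_j=1+S(t_jh)/t_j$, and exchange the two half-spaces. $\square$

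## §5. The Multipliers Do Not Determine the Adjoint State.

The two channels produce two Green functions with pole at the origin. We now show that the maximum principle needs all their convex combinations. Let $\delta_{\{0\}}$ be the unit mass at the origin.

**Theorem 5.1.** *Consider (4.1) with $\delta=\bar y(0)$. There exist $g$ satisfying (A4), a convex function $\Xi:\mathbb R\to\mathbb R$, and distinct $G_+,G_-\in C(\bar\omega)$ with the following properties. For $t\in[0,1]$, put $G_t=tG_++(1-t)G_-$ and*
$$J_t(u)=\int_\Omega\Xi(u)\,dx-\int_\omega G_tu\,dx.$$

*(i) The problem with cost $J_t$ is strongly stable, and $(\bar y,0)$ is its only optimal pair. The constraint is active only at the origin.*

*(ii) Every Pontryagin triple has $\psi^0<0$. After normalizing $\psi^0=-1$, we have*

$$\mu=-\delta_{\{0\}},\qquad-\operatorname{div}(w\nabla\psi)=-\delta_{\{0\}},\qquad\psi=-G_t\ \text{ in }\omega.\tag{5.1}$$

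*(iii) In every Pontryagin triple, $\psi\notin W^{1,q}(\Omega)$ for $q\ge\frac n{n+1-\alpha}+\varepsilon$.*

Triples exist by Theorem 6.1 below. The state equation, the optimal pair, the multipliers and the adjoint equation in (5.1) are all independent of $t$, while the required solution $\psi$ is not. Hence any definition of solution that makes the adjoint equation uniquely solvable makes the principle false for all but at most one $t$.

*Proof.* By (4.3), there are $d_j\downarrow0$ such that $G(\pm d_je_n,\cdot)$ converge uniformly on $\bar\omega$ to functions $G_\pm$. By (4.4), the numbers $\int_\omega G_\pm h$ have opposite signs, so $G_+\ne G_-$. After passing to a subsequence, Lemma 4.3 gives a strictly decreasing sequence $\varepsilon_j\to0$, $j\ge1$, such that

$$\Big|S(u)(\pm d_je_n)-\int_\omega G_\pm u\Big|\le2^{-j}\|u\|\qquad\text{if }u\in\mathcal U,\ \|u\|\le\varepsilon_j.\tag{5.2}$$

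Choose $\phi\in C(\bar\Omega)$, zero at the origin and positive elsewhere, with $\phi(\pm d_je_n)\le2^{-j}\varepsilon_{j+1}$. Set
$$g(x,y)=\frac{\delta\,y}{\bar y(x)+\phi(x)}.$$
Then (A4) holds and $g_y(0,\cdot)=1$. Also $g(x,\bar y)\le\delta$, with equality only at the origin.

Define a nondecreasing function $\varpi$ by $\varpi(0)=0$, $\varpi=2^{1-j}$ on $(\varepsilon_{j+1},\varepsilon_j]$, and $\varpi=1+\max_\pm\|G_\pm\|_\infty$ on $(\varepsilon_1,\infty)$. If $u$ is admissible at a level $\delta'\ge\delta$, then $S(u)\le\phi+C(\delta'-\delta)$. By (5.2),
$$\int_\omega G_\pm u\le\|u\|\,\varpi(\|u\|)+C(\delta'-\delta).$$
Let
$$\Xi(u)=u^2+\int_0^{2|u|}\varpi(|\omega|\xi)\,d\xi.$$
This function is convex, and $\Xi(0)=\Xi'(0)=0$. Jensen's inequality gives
$$\int_\omega(\Xi(u)-u^2)\ge\int_0^{2\|u\|}\varpi\ge\|u\|\,\varpi(\|u\|).$$
Thus $J_t(u)\ge\int_\Omega u^2-C(\delta'-\delta)$. Since $J_t(0)=0$, this proves (i).

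For any triple, the Hamiltonian is maximal at the interior point $u=0$. Hence $\psi=\psi^0G_t$ in $\omega$. The measure $\mu$ is supported at the origin, and (2.3) reads $-\operatorname{div}(w\nabla\psi)=\mu$.

The function $h_0=-\operatorname{div}(w\nabla\chi)$ belongs to $C_c^\infty(\omega)$, and $z_{h_0}=\chi$. Therefore $\int_\omega G_\pm h_0=1$. Testing the adjoint equation with $\chi$ gives
$$\mu(\{0\})=\int_\omega\psi h_0=\psi^0.$$
As $(\psi^0,\mu)\ne0$, (ii) follows.

Finally, test (5.1) with $\chi(x/R)$. By (3.4), $w\le Cr^{(1-2\gamma)(2-\alpha)}$, so
$$1\le\frac CR\int_{B_R}w|\nabla\psi|\le CR^{\,n+1-\alpha-2\gamma(2-\alpha)-n/q}\,\|\nabla\psi\|_{L^q}.$$
For $q$ as in (iii), the exponent is positive by (3.1). Letting $R\to0$ proves (iii). $\square$

## §6. Pontryagin Maximum Principle for Measurable Fluxes.

We return to the general setting of §2, with $n\ge2$ and $\alpha>1$. Put
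$$\alpha_0=\min\{\alpha,2\},\qquad q_*=\frac n{n+1-\alpha_0}.$$

**Theorem 6.1.** *Under (A1)–(A4), every optimal pair has a Pontryagin triple with $\psi\in W_0^{1,q}(\Omega)$ for all $1\le q<q_*$. If (P$_\delta$) is strongly stable, one can take $\psi^0=-1$.*

For $n\ge3$ and $\alpha<2$, Theorem 5.1 shows that $q_*$ cannot be replaced by a larger number. In particular, the exponent $n/(n-1)$ of [7] is lost. The proof rests on an estimate that is independent of the size of $\nabla y$.

**Lemma 6.2.** *Let (A1)–(A2) hold, let $y\in C^1(\bar\Omega)$ be a state, and put $A=a_\zeta(x,\nabla y)$. Let $\psi\in H_0^1(\Omega)$ solve $-\operatorname{div}(A^T\nabla\psi)+b\psi=F$, where $b\ge0$ and $F$ are bounded. Then, for $1\le q<q_*$ and some $q_1>1$,*
$$\|\psi\|_{W^{1,q}}+\|A^T\nabla\psi\|_{L^{q_1}}\le C\|F\|_{L^1}.$$
*Here $C$ and $q_1$ depend only on $q$, $\Omega$ and the constants in (A1)–(A2).*

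*Proof.* Assume $\|F\|_{L^1}=1$. Put $W=\langle\nabla y\rangle$ and $Y=1+|\psi|$, and let $0<s<1$. Testing the equation of $\psi$ with $(1-Y^{s-1})\operatorname{sgn}\psi$ gives

$$I:=\int W^{\alpha-2}|\nabla\psi|^2Y^{s-2}\le C.\tag{6.1}$$

Next, test the state equation with $yY^s$. Since $y$ and $f$ are uniformly bounded,
$$\int W^\alpha Y^s\le C\int Y^s+CI^{1/2}\Big(\int W^\alpha Y^s\Big)^{1/2}.$$
Consequently

$$\int W^\alpha Y^s\le C\int Y^s.\tag{6.2}$$

Let $X=\int|\nabla\psi|^{\alpha_0}Y^{s-\alpha_0}$. If $\alpha\ge2$, then $X\le I$. If $\alpha<2$, use Hölder's inequality, (6.2), and Poincaré's inequality for $Y^{s/\alpha}-1$:
$$X\le I^{\alpha/2}\Big(\int W^\alpha Y^s\Big)^{1-\alpha/2}\le C(1+X)^{1-\alpha/2}.$$
In both cases $X\le C$. Since $s<1$ is arbitrary, Sobolev's inequality bounds $Y$ in $L^t$ for every $t<n/(n-\alpha_0)$, with all finite $t$ allowed if $n=\alpha_0$. Now
$$\int|\nabla\psi|^q\le X^{q/\alpha_0}\Big(\int Y^{(\alpha_0-s)q/(\alpha_0-q)}\Big)^{1-q/\alpha_0}.$$
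The last exponent of $Y$ is admissible for $s$ near $1$ when $q<q_*$.

If $\alpha\le2$, then $|A|\le\Lambda$ and the proof is complete. If $\alpha>2$, write
$$W^{\alpha-2}|\nabla\psi|=\big(W^{\alpha-2}|\nabla\psi|^2Y^{s-2}\big)^{1/2}\,\big(W^\alpha Y^s\big)^{(\alpha-2)/(2\alpha)}\,Y^{1-s+s/\alpha}.$$
Fix an admissible $t>1$. By (6.1) and (6.2), the product is bounded in $L^{q_1}$, where
$$\frac1{q_1}=1-\frac1\alpha+\frac{1-s+s/\alpha}t.$$
This is less than $1$ for $s$ near $1$. $\square$

*Proof of Theorem 6.1.* Extend $a$ by $\langle\zeta\rangle^{\alpha-2}\zeta$ outside $\Omega$, and mollify in $x$ at scale $1/j$. The resulting fluxes $a^j$ satisfy (A1) uniformly, and each satisfies (2.2) with $m=0$. By Lebesgue's differentiation theorem, $a^j(x,\cdot)\to a(x,\cdot)$ in $C^1_{\rm loc}$ for a.e. $x$. Denote the corresponding states and costs by $y^j_u$ and $J^j(u)$.

We claim that

$$y_u^j-y_u\to0\quad\text{in }W^{1,\alpha}(\Omega)\cap C(\bar\Omega),\ \text{ uniformly in }u\in\mathcal U.\tag{6.3}$$

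Take any sequence $u_j$. The right sides of the equations for $y_{u_j}$ are bounded, hence precompact in the dual of $W_0^{1,\alpha}$. By (2.4), a subsequence of $y_{u_j}$ converges in $W^{1,\alpha}$. Vitali's theorem then gives $(a^j-a)(\cdot,\nabla y_{u_j})\to0$ in $L^{\alpha/(\alpha-1)}$. Test the difference of the two state equations with $y^j_{u_j}-y_{u_j}$, and use (2.4) and $f_y\le0$. This gives convergence in $W^{1,\alpha}$, and the uniform Hölder bound completes the proof of (6.3).

Let $(\bar y,\bar u)$ be optimal, and put
$$\Gamma(u)=\max_{\bar\Omega}g(x,y_u)-\delta,\qquad I_j(u)=\int_\Omega e^{j(g(x,y^j_u)-\delta)}dx.$$
By (6.3) and equicontinuity, $j^{-1}\log I_j\to\Gamma$ and $J^j\to J$ uniformly on $\mathcal U$. In the general case and in the strongly stable case, respectively, define
$$\Phi_j=\frac1j\log\big(e^{j(J^j-J(\bar u))}+I_j\big),\qquad\Phi_j=J^j-J(\bar u)+\frac Kj\log(1+I_j).$$
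The uniform limits are $\max\{J-J(\bar u),\Gamma\}$ and $J-J(\bar u)+K\Gamma^+$. Both vanish at $\bar u$. The first is nonnegative by optimality. The second is nonnegative for large $K$, by strong stability and the boundedness of $J$.

As in [7], we apply Ekeland's principle [10] in the complete metric $d(u,v)=|\{u\ne v\}|$, for which $\Phi_j$ is continuous. We obtain $\varepsilon_j\to0$ and controls $u_j$ with
$$d(u_j,\bar u)\to0,\qquad\Phi_j(u_j)\to0,\qquad\Phi_j(u)\ge\Phi_j(u_j)-\varepsilon_jd(u,u_j)\quad(u\in\mathcal U).$$
By (2.4) and (6.3), $y_j=y^j_{u_j}$ converges to $\bar y$ in $W^{1,\alpha}$ and uniformly.

Fix $v\in\mathcal U$ and apply (2.6) to $a^j$. With $z_j$ given by (2.7), we get

$$p_j\int\big[f_y^0z_j+f^0(x,y_j,v)-f^0(x,y_j,u_j)\big]+\int g_yz_jm_j\ge-\varepsilon_j|\Omega|.\tag{6.4}$$

Here $p_j\ge0$, and $m_j\ge0$ is a bounded function; neither depends on $v$. In the two cases we have, respectively,
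$$m_j=e^{j(g(x,y_j)-\delta-\Phi_j(u_j))},\qquad p_j+\int m_j=1,$$
$$m_j=\frac{Ke^{j(g(x,y_j)-\delta)}}{1+I_j(u_j)},\qquad p_j=1,\qquad\int m_j\le K.$$
Along a subsequence, $p_j\to-\psi^0$ and $m_j\,dx\to-\mu$ weakly* on $\bar\Omega$. The formulas show that $(\psi^0,\mu)\ne0$ and that $\mu$ is supported in the active set. In the stable case $\psi^0=-1$.

For fixed $j$, $\|z_j\|_\infty$ is bounded uniformly in $v$. Choose a bounded function $c_j$ with
$$\|c_j-f_y^0(\cdot,y_j,u_j)\|_{L^1}\Big(1+\sup_v\|z_j\|_\infty\Big)\le1/j.$$
Put $A_j=a^j_\zeta(x,\nabla y_j)$, and let $\psi_j\in H_0^1(\Omega)$ solve
$$-\operatorname{div}(A_j^T\nabla\psi_j)=f_y\psi_j-p_jc_j-g_ym_j.$$
Testing this equation with $z_j$ turns (6.4) into

$$\int\big[H(x,y_j,u_j,-p_j,\psi_j)-H(x,y_j,v,-p_j,\psi_j)\big]\ge-o(1).\tag{6.5}$$

By Lemma 6.2, along a further subsequence $\psi_j\to\psi$ weakly in $W_0^{1,q}$ for all $q<q_*$ and strongly in $L^1$, while $A_j^T\nabla\psi_j$ converges weakly in $L^{q_1}$. We may assume that $A_j\to A$ a.e., and Egorov's theorem identifies the last limit as $A^T\nabla\psi$. This gives (2.3).

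Passing to the limit in (6.5) gives the integral maximum condition for every $v$. Take $v$ equal to a point of a countable dense subset of $U$ on an arbitrary measurable set, and equal to $\bar u$ elsewhere. The pointwise condition follows from the continuity of $H$ in $u$. $\square$
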